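\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\MP}{\mathbb P}
\newcommand{\ME}{\mathbb E}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}

\title{\bf Adaptive Sampling Attains the Optimal Budget for Spectral Clustering of Multi-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized spectral clustering reduces the cost of community detection in a multi-layer network by using only a fraction $p$ of the adjacency entries. For a multi-layer stochastic block model with $n$ nodes, $L$ layers and density $\rho$, the existing guarantee requires $p\gtrsim\log(L+n)/(\sqrt L\,n\rho)$ and gives a polynomial misclassification rate. In this paper, we choose the entries adaptively, by snowball sampling. The resulting algorithm needs only $p\gg 1/(Ln\rho)$, has misclassification rate $\exp(-c\,pLn\rho)$, and runs in the same order of time. We assume that the unsampled network is above its conjectured computational threshold, $\sqrt L\,n\rho\to\infty$, together with mild additional conditions when $L$ is about $n^{2/3}$ or larger. No sampling scheme can improve the order of the budget or of the exponent, whatever its running time. We also prove that, for every non-adaptive scheme, low-degree tests need $p\gtrsim1/(Ln^2\rho^2)$ up to logarithmic factors, which can be larger by a power of $n$.
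\end{abstract}

\section{Introduction}\label{sec:intro}
A multi-layer network records several kinds of relations on one set of nodes. In many applications each layer is too sparse to be analyzed alone, while the whole collection is expensive to read and to process. It is then natural to ask how small a part of the data is enough.

We study this question for community detection under the multi-layer stochastic block model (SBM) with $n$ nodes, $L$ layers and link probabilities of order $\rho$. Exponential error rates are known from minimax theory \citep{paul2016}, and efficient methods attain such rates when the layers are assortative \citep{chen2022} or individually strong enough \citep{agterberg2025}. Sparse layers of unknown type are harder, because their signals may cancel in a sum. \citet{lei2023} showed that the debiased sum of squared adjacency matrices gives consistent clustering when $\sqrt L\,n\rho\gg\log^{1/2}(L+n)$, and \citet{valimaa2026} removed the logarithm in the related tensor block model. \citet{lei2024} showed in a two-block model that $Ln\rho\to\infty$ suffices with unlimited computation. They also gave low-degree evidence that polynomial-time methods need $\sqrt L\,n\rho\gtrsim1$ up to logarithmic factors.

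For large networks, \citet{su2025} proposed randomized spectral clustering (\texttt{RSC}). It selects each entry independently with probability $p$ and applies a random projection to the debiased sum of squares. Their main theorem gives a polynomial error rate when $p\sqrt L\,n\rho\gtrsim\log(L+n)$, in two sparsity regimes. Independent sampling produces a multi-layer SBM of density $p\rho$. So the barrier of \citet{lei2024} applies to the sampled network, whichever method is used to cluster it.

In this paper, we show that this barrier need only be cleared by the \emph{unsampled} network. The idea is that two layers which share an edge tend to be of similar type. Following shared edges from layer to layer costs few queries, and it leads to a group of layers whose signals do not cancel. Such a group can be merged into one graph without squaring.

Our contributions are as follows. First, we propose an adaptive randomized spectral clustering algorithm (\texttt{ASC}) with the same order of running time as \texttt{RSC}. Second, under the two model assumptions of \citet{su2025}, we prove that it has error $\exp(-c\,pLn\rho)$ as soon as $pLn\rho\to\infty$, in the parameter ranges of Theorem~\ref{thm:main}. This lowers the required sampling fraction by a factor of essentially $\sqrt L\log(L+n)$, and gives exact recovery from $O(n\log n)$ sampled edges. Third, we prove that the budget and the exponent have the optimal order, and that no non-adaptive design reaches this budget with low-degree tests when the layers are very sparse. Table~\ref{tab} summarizes the results.

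\begin{table}[ht]
\centering\small
\caption{Sampling fractions and error rates. The precise conditions are in Sections~\ref{sec:pre} and~\ref{sec:thm}.}\label{tab}
\begin{tabular}{lll}
\toprule
Method & Sampling fraction $p$ & Error rate\\
\midrule
\texttt{RSC} & $\gtrsim\log(L+n)/(\sqrt L\,n\rho)$ suffices & polynomial\\
Non-adaptive, degree-$D$ tests & $\gtrsim1/(DLn^2\rho^2)$ is needed & \\
\texttt{ASC} & $\gg1/(Ln\rho)$ suffices & $\le e^{-c\,pLn\rho}$\\
Any method & $\gg1/(Ln\rho)$ is needed & $\ge e^{-C(pLn\rho+1)}$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:thm} states its guarantee and the lower bounds, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
This section describes the model, the sampling budget and the result that we improve.

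\emph{Notation:} Write $[n]=\{1,\dots,n\}$, and let $e_k$ be a standard basis vector. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_{\rm F}$. Limits are taken as $n\to\infty$, and $L,\rho,p$ may depend on $n$. ``With high probability'' (w.h.p.) means with probability tending to one. The positive constants $c,C$ may change from line to line. They depend only on $K$ and on the constant in Assumptions~\ref{a1} and~\ref{a2} below.

The number $K\ge2$ of communities is fixed. Node $i$ has label $g_i\in[K]$, and community $k$ has $n_k$ nodes. The adjacency matrices $A_1,\dots,A_L$ are symmetric with zero diagonal, and independently for $l\in[L]$ and $i<j$,
\[
A_{l,ij}\sim{\rm Bernoulli}(B_{l,g_ig_j}),\qquad B_l=\rho B_{l,0}.
\]
Here $\rho\in(0,1]$ and each $B_{l,0}\in[0,1]^{K\times K}$ is symmetric. The misclassification rate $\mathcal L$ of an estimate is the fraction of wrongly labeled nodes, minimized over permutations of the labels. We use three abbreviations throughout:
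\[
d=n\rho,\qquad \Delta=Ln^2\rho^2,\qquad b=pLn\rho .
\]
Up to constants, $d$ is the degree in one layer, $\Delta$ is the number of layers that share an edge with a given sparse layer, and $b$ is the number of sampled edges per node.

An \emph{entry} is a layer together with a pair of nodes. A procedure learns the value of an entry only by \emph{selecting} it. It has \emph{budget} $p\in(0,1]$ if it selects at most $pL\binom n2$ entries. It is \emph{adaptive} if its choices may depend on the values of the entries already selected. Note that $pLn^2=bn/\rho$.

\texttt{RSC} selects $pL\binom n2$ entries on average. Under Assumptions~\ref{a1} and~\ref{a2}, Theorem~1 of \citet{su2025} states that, with probability at least $1-O((L+n)^{-c})-2e^{-cK}$,
\begin{equation}\label{old}
\mathcal L\lesssim \frac1{n^2}+
\begin{cases}
\dfrac{\log^2(L+n)}{p^3\Delta}&\text{if }\ \dfrac{\log(L+n)}{\sqrt L}\lesssim pd\lesssim1,\\[3mm]
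\dfrac{\log(L+n)}{b}&\text{if }\ pd\gtrsim\log(L+n).
\end{cases}
\end{equation}

\section{Adaptive randomized spectral clustering for multi-layer SBMs}\label{sec:alg}
The algorithm finds groups of layers, clusters part of the nodes with the merged groups, and then refines the labels. Set
\[
s=\min(b,n)^{1/4},\qquad m=\lceil\log\min(\Delta,s,n^2\rho)\rceil .
\]
Split the nodes uniformly at random into four nearly equal parts $H,W_1,W_2,W_3$. Draw disjoint random subsets $H_0,\dots,H_m$ of $H$, each of size $\lfloor|H|/(m+1)\rfloor$.

\subsection{Randomization}
\paragraph{Snowball sampling.}
Let $X$ and $Y$ be sets such that the pairs $(x,y)\in X\times Y$ name distinct entries. Given a target size $u>1$, put
\begin{equation}\label{par}
t=\Big\lceil\frac{2\log u}{\log\Delta}\Big\rceil,\qquad\lambda=u^{1/t},\qquad\alpha=\frac{\lambda}{|X||Y|\rho^2}.
\end{equation}
Let $V_0=\{x_0\}$, where the root $x_0$ is uniform in $X$. Write $V_{\le h}$ and $F_{<h}$ for unions over the indicated indices. For $h=0,\dots,t-1$, do the following.
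\begin{enumerate}[label=(\alph*)]
\item Select all $(x,y)$ with $x\in V_h$ and $y\notin F_{<h}$. Let $F_h$ be the set of $y$ for which an edge is found.
\item Select each $(x,y)$ with $y\in F_h$ and $x\notin V_{\le h}$ independently with probability $\alpha$. Let $V_{h+1}$ be the set of $x$ for which an edge is found.
\end{enumerate}
The output is $V_t$. For $u=1$ we set $t=0$ and output $V_0$. We use this routine in one of two ways. Each produces groups $S_1,\dots,S_J\subseteq[L]$ and a scale $v$ for their size.

\paragraph{Snowballs of layers.}
Let $v=s^2/d$ if $d<s$, and $v=1$ otherwise. For each $r\in[m]$, run a snowball of target size $u=v$ in which $X=[L]$ and $Y$ is the set of node pairs inside $H_r$. The groups are the $J=m$ outputs.

For example, suppose half of the layers are assortative and half are disassortative. The edges of an assortative root lie mostly within communities, so the other layers that contain these edges are mostly assortative. The imbalance shrinks by a constant factor in each generation, while the number of layers grows by a factor of order $\lambda\to\infty$.

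\paragraph{Snowballs of nodes.}
When $\Delta$ and $b$ both grow very slowly, the shrinkage is too costly. We then use snowballs of nodes to measure the type of every layer. Fix $\gamma\in(0,2/3)$. For each $r\in[m]$, run a snowball of target size $u=n^{\gamma/4}\rho^{-1/2}$ with $X=H_r$ and $Y=[L]\times H_0$, and call its output $U_r$. For $r<r'$, select all entries between $U_r$ and $U_{r'}$, and let $N_{rr'}\in\mathbb R^L$ list the numbers of edges found in the $L$ layers. Compute an orthonormal basis of the span of the vectors $N_{rr'}$. The groups are the level sets
\begin{equation}\label{level}
\{l:\lfloor m^2\sqrt L\,w_l\rfloor=z\},\qquad w\text{ a basis vector},\quad z\in\mathbb Z,\quad|z|\le m^4,
\end{equation}
and the scale is $v=L$.

\paragraph{Random projection.}
For each $j\in[J]$, select the entries inside $W_1$ in the layers of $S_j$ independently with probability $\beta=s/(vd)$. Let $G_j$ be the simple graph on $W_1$ formed by the edges found. Delete the edges at all nodes whose degree in $G_j$ exceeds $s^{6/5}$, and call the resulting adjacency matrix $M_j$. Put $M=[M_1,\dots,M_J]$.

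Draw a $|W_1|\times K$ standard Gaussian matrix $\Omega$. Let $Q$ be an orthonormal basis of the range of $(M^\top M)^qM^\top\Omega$, with $q=\lceil\log n\rceil$. A $2$-approximate $k$-means clustering of the rows of $MQ$ into $K$ clusters gives preliminary labels $\tilde g$ on $W_1$.

\begin{remark}
Snowball sampling goes back to \citet{goodman1961}. That a branching process with many offspring remembers the type of its root is due to \citet{kesten1966}; see \citet{stephan2024} for its use with long sparse matrices. Counting edges between two neighborhoods is the sphere comparison idea of \citet{abbe2015}. Here these ideas are used to decide which layers to read and to merge.
\end{remark}

\subsection{Refinement}
Let $L'=\min\{L,\lceil\max(pL,\sqrt n)\rceil\}$ and $p'=pL/(2L')$. Draw a uniformly random set $\mathcal R$ of $L'$ layers, and select each entry in these layers independently with probability $p'$. Let $A'_{l,ij}$ indicate an edge selected in this step. If $\tilde n_k$ are the class sizes of $\tilde g$, define for $l\in\mathcal R$
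\begin{equation}\label{Bhat}
\hat B_{l,ak}=\min\Big\{\rho,\ \frac1{p'\tilde n_a\tilde n_k}\sum_{i,j\in W_1:\ \tilde g_i=a,\ \tilde g_j=k}A'_{l,ij}\Big\}.
\end{equation}
Suppose a set of nodes is already divided into classes $R_1,\dots,R_K$. To \emph{label a node $i$ from this set}, we choose $a\in[K]$ to minimize
\begin{equation}\label{rule}
\sum_{l\in\mathcal R}\sum_{k=1}^K(\bar A_{i,lk}-\hat B_{l,ak})^2,\qquad
\bar A_{i,lk}=\frac1{p'|R_k|}\sum_{j\in R_k}A'_{l,ij}.
\end{equation}
If a class is empty, the output is arbitrary. Node-wise refinement of a spectral estimate is a standard device \citep{chin2015,gao2017}.

\subsection{Algorithm}
Algorithm~\ref{asc} collects the steps. The cyclic order in its last step ensures that each labeling uses entries on which the earlier labels do not depend.

\begin{algorithm}[ht]
\small
\caption{Adaptive randomized spectral clustering (\texttt{ASC})}\label{asc}
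\begin{algorithmic}[1]
\STATE \textbf{Input:} Access to $\{A_l\}_{l=1}^L$, the numbers $K$, $p$ and $\rho$, and a constant $\gamma\in(0,2/3)$.
\STATE \textbf{Grouping:} If $L\le n^{2/3-\gamma}$ and $\log L>\log\Delta\cdot\sqrt{\log b}$, form the groups by snowballs of nodes. Otherwise form them by snowballs of layers.
\STATE \textbf{Random projection:} Form $M$ and compute $\tilde g$ on $W_1$.
\STATE \textbf{Refinement:} Compute \eqref{Bhat}. Using \eqref{rule}, label $W_2$ from $W_1$, then $W_3$ from $W_2$, and then $W_1\cup H$ from $W_3$.
\STATE \textbf{Output:} The labels assigned in the refinement.
\end{algorithmic}
\end{algorithm}

\paragraph{Time complexity.}
All statistics above depend only on the selected \emph{edges}. If the network is stored as indexed lists of $\mathcal E$ edges, the sampling coins are therefore needed only for edges, and they can be generated by geometric skipping. Grouping and refinement then take $O(\mathcal E+n)$ time. The matrix $M$ has at most $nb$ columns and $nb$ non-zero entries, so the projection takes $O(nb\log n)$ time. The best of $\lceil\log n\rceil$ runs of the linear-time algorithm of \citet{kumar2004} is w.h.p.\ a $2$-approximate $k$-means solution. The total is $O(\mathcal E+pLn^2\rho\log n)$, as for \texttt{RSC}.

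\section{Consistency}\label{sec:thm}
We now bound the error of \texttt{ASC}. The two assumptions are those of \citet{su2025}, with a constant $c_0>0$.

\begin{assumption}[Balanced communities]\label{a1}
$n_k\ge c_0n/K$ for every $k\in[K]$.
\end{assumption}

\begin{assumption}[Eigen-gap]\label{a2}
The smallest eigenvalue of $\sum_{l=1}^LB_{l,0}^2$ is at least $c_0L$.
\end{assumption}

The matrices $B_{l,0}$ are otherwise arbitrary and unknown. The input $\rho$ is needed only up to a constant factor, since enlarging it by such a factor preserves the assumptions.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold, and that
\[
n^2\rho\to\infty,\qquad\Delta=Ln^2\rho^2\to\infty,\qquad b=pLn\rho\to\infty .
\]
Suppose also that one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $L\le n^{2/3-\gamma}$;
\item $\log L=o(\log\Delta\cdot\log b)$.
\end{enumerate}
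Then, with probability tending to one, \texttt{ASC} selects at most $pL\binom n2$ entries and
\[
\mathcal L\le\exp(-c\,pLn\rho).
\]
In particular, it recovers the communities exactly w.h.p.\ if $pLn\rho\ge C\log n$.
\end{theorem}

\begin{remark}
Condition (ii) holds whenever $\Delta$ or $b$ is at least a fixed positive power of $L$. So $pLn\rho\to\infty$ is the only requirement on $p$ if $L\le n^{2/3-\gamma}$, and also for arbitrary $L$ if $n\rho\ge L^{-1/2+\epsilon}$ for a fixed $\epsilon>0$. The condition $n^2\rho\to\infty$ says that an average layer has many edges. It is also assumed by \citet{lei2024}, and it follows from $\Delta\to\infty$ when $L=O(n^2)$.
\end{remark}

\begin{remark}
Both regimes in \eqref{old} imply $\Delta\to\infty$ and $b\gtrsim\sqrt L\log(L+n)$, and hence condition (ii). Provided $n^2\rho\to\infty$, Theorem~\ref{thm:main} thus covers both regimes and the gap between them. It replaces bounds of order at least $b^{-2}$ by $e^{-cb}$, and it gives exact recovery throughout both regimes once $L$ exceeds a constant. Its failure probability also vanishes for fixed $K$.
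\end{remark}

\begin{remark}
The algorithm had to be changed to obtain this result. Row $i$ of the debiased sum of squares is zero unless some sampled layer has a path of length two starting at $i$, which has probability at most $p^2\Delta$. If $p\sqrt L\,n\rho\to0$, then w.h.p.\ all but $o(n)$ coordinates vanish on the Krylov space used by \texttt{RSC}. These nodes receive a common label, so \texttt{RSC} is inconsistent.
\end{remark}

The next theorem gives lower bounds in a version of the two-block model of \citet{lei2024}. Let $\varepsilon_1,\dots,\varepsilon_n$ and $\tau_1,\dots,\tau_L$ be independent uniform signs, where $\varepsilon_i$ is the community of node $i$. Given the signs, let
\begin{equation}\label{two}
A_{l,ij}\sim{\rm Bernoulli}\big(\rho(2+\tau_l\varepsilon_i\varepsilon_j)/4\big).
\end{equation}
With $c_0=1/4$, Assumption~\ref{a2} holds, and Assumption~\ref{a1} holds w.h.p. Let $\ME_0$ refer to the null model, in which the entries are independent ${\rm Bernoulli}(\rho/2)$.

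\begin{theorem}\label{thm:low}
Under model \eqref{two}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $b\le c\log n$ and $n$ is large, then every adaptive procedure with budget $p$ satisfies $\MP(\mathcal L\ge e^{-C(b+1)})\ge1/2$, even if it is given $\tau$.
\item Let $\mathcal M$ be any fixed set of at most $pL\binom n2$ entries. Let $\psi$ be a polynomial of degree at most $D$ in their values, with $\ME_0\psi=0$ and $\ME_0\psi^2=1$. Then
\[
(\ME\psi)^2\le\sum_{k=2}^D(e^2Dp\Delta)^{k/2},
\]
which tends to zero if $Dp\Delta\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
By part (i), consistency requires $b\to\infty$, exact recovery requires $b\gtrsim\log n$, and the exponent in Theorem~\ref{thm:main} has the right order. Part (ii) is the usual low-degree evidence that detection is hard \citep{kunisky2019,lei2024}; it is not a statement about all polynomial-time algorithms. As an example, take $L=n^{1/2}$ and $n\rho=n^{-1/5}$. Then \eqref{old} needs $p\gtrsim n^{-1/20}\log n$, and non-adaptive tests of degree $D$ need $p\gtrsim n^{-1/10}/D$. \texttt{ASC} needs $p\gg n^{-3/10}$, which is the information-theoretic threshold.
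\end{remark}

\begin{remark}
Adaptive sampling of a single network was studied by \citet{yun2014,yun2019} and \citet{basu2026}. With balanced communities and comparable link probabilities, the gain there is a constant factor. In tensor completion, adaptive designs \citep{krishnamurthy2013} and non-adaptive wedge designs \citep{luo2026} both give polynomial gains. In our problem a selected entry is an edge only with probability of order $\rho$, so the pattern of informative observations cannot be fixed in advance. Theorem~\ref{thm:low}(ii) quantifies this difference.
\end{remark}

\section{Conclusion}\label{sec:con}
We showed that adaptive sampling lets a fast spectral method cluster a multi-layer network from the information-theoretically smallest order of entries, with an exponent of the optimal order. The analysis is asymptotic, and the tuning parameters were chosen to simplify the proofs; we have not tested them numerically. Two parameter ranges above the computational threshold remain open. In the first, $L\ge n^{2/3-o(1)}$ and both $\Delta$ and $b$ grow so slowly that condition (ii) fails. In the second, $n^2\rho=O(1)$. An extension to directed networks is also of interest.

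\appendix
\renewcommand{\thesubsection}{\Alph{subsection}}
\section*{Appendix}
Appendix~\ref{app:tech} analyzes the grouping and the projection. Appendix~\ref{app:main} proves Theorems~\ref{thm:main} and~\ref{thm:low}. Appendix~\ref{app:aux} states the published results that we use.

\subsection{Technical lemmas and theorem}\label{app:tech}
We first study one snowball with a given root. Suppose that each $x\in X$ and $y\in Y$ carries a vector $\phi_x,\phi_y\in[0,1]^\kappa$, with $\kappa$ fixed and $\phi_x^\top\phi_y\le1$. Suppose that the entries $(x,y)$ are independent ${\rm Bernoulli}(\rho\,\phi_x^\top\phi_y)$. Define
\[
\Sigma_X=\frac1{|X|}\sum_{x\in X}\phi_x\phi_x^\top,\quad
\Sigma_Y=\frac1{|Y|}\sum_{y\in Y}\phi_y\phi_y^\top,\quad
T=\Sigma_X\Sigma_Y,\quad Z_h=\sum_{x\in V_h}\phi_x .
\]
Put $\mu=|Y|\rho$ and $\nu=\alpha|X|\rho$, so that $\lambda=\mu\nu$ and $u=\lambda^t$.

\begin{lemma}\label{lem:snow}
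Suppose $t\ge1$, $\alpha\le1$ and $\mu,\lambda\ge2$.
\begin{enumerate}[label=(\roman*)]
\item $\ME|V_t|\le u$, and the expected number of selected entries is at most $2u(|Y|+1/\rho)$.
\item Let $f\in\mathbb R^\kappa$ and $f_j=(T^\top)^jf$. Suppose $\|f_j\|\le C_0\|f_{j+1}\|$ for $0\le j<t$, where $1\le C_0\le\sqrt\lambda/2$. Then, with $C$ depending only on $\kappa$ and $C_0$,
\[
\ME\Big|\frac{f^\top Z_t}{u}-f_t^\top\phi_{x_0}\Big|
\le C\|f_t\|\Big\{\frac1{\sqrt\mu}+\frac1{\sqrt\lambda}+C_0^tu\Big(\rho+\frac1{|X|}\Big)\Big\}.
\]
\end{enumerate}
\end{lemma}
\emph{Proof.} Every entry selected before step (a) of generation $h$ has $x\in V_{<h}$ or $y\in F_{<h}$. Every entry selected before step (b) has $x\in V_{\le h}$ or $y\in F_{<h}$. So each step uses new entries only. Given the past, $|F_h|$ and $|V_{h+1}|$ are sums of independent indicators with means at most $\mu|V_h|$ and $\nu|F_h|$. Hence $\ME|V_h|\le\lambda^h$ and $\ME|F_h|\le\mu\lambda^h$. Generation $h$ selects at most $\lambda^h|Y|+\lambda^{h+1}/\rho$ entries in expectation, and (i) follows.

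For the same reason,
\[
\ME|F_h|^2\le\mu^2\ME|V_h|^2+\mu\lambda^h,\qquad
\ME|V_{h+1}|^2\le\nu^2\ME|F_h|^2+\lambda^{h+1}.
\]
Thus $\lambda^{-2h}\ME|V_h|^2$ increases by at most $\lambda^{-h}(1/\mu+1/\lambda)$ from $h$ to $h+1$, and
\begin{equation}\label{second}
\ME|V_h|^2\le3\lambda^{2h},\qquad\ME|F_h|^2\le4\mu^2\lambda^{2h}.
\end{equation}

Write $\sum_{y\in F_h}\phi_y=\mu\Sigma_YZ_h+\eta'_h$, and note that $\mu\Sigma_YZ_h=\sum_{y\in Y}(\rho\,\phi_y^\top Z_h)\phi_y$. Given the past, each $y\notin F_{<h}$ joins $F_h$ independently, with a probability between $\rho\,\phi_y^\top Z_h-(\rho|V_h|)^2$ and $\rho\,\phi_y^\top Z_h$. The conditional mean of $\|\eta_h'\|$ is therefore at most
\[
C\big\{\sqrt{\mu|V_h|}+\rho|V_h||F_{<h}|+|Y|(\rho|V_h|)^2\big\}.
\]
The three terms bound the fluctuation, the omission of $F_{<h}$, and the error in the probabilities. By \eqref{second} and the Cauchy--Schwarz inequality,
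\[
\ME\|\eta'_h\|\le C\big(\sqrt{\mu\lambda^h}+\mu\rho\lambda^{2h}\big).
\]

Likewise, write $Z_{h+1}=\nu\Sigma_X\sum_{y\in F_h}\phi_y+\eta''_h$. The conditional mean of $\|\eta''_h\|$ is at most
\[
C\big\{\sqrt{\nu|F_h|}+\alpha\rho|F_h||V_{\le h}|+|X|(\alpha\rho|F_h|)^2\big\}.
\]
Since $\alpha\rho\mu=\lambda/|X|$, we get $\ME\|\eta''_h\|\le C(\lambda^{(h+1)/2}+\lambda^{2h+2}/|X|)$.

Together these give $Z_{h+1}=\lambda TZ_h+\eta_h$, where $\eta_h=\nu\Sigma_X\eta_h'+\eta_h''$ satisfies
\[
\frac{\ME\|\eta_h\|}{\lambda^{h+1}}\le C\Big\{\lambda^{-h/2}\Big(\frac1{\sqrt\mu}+\frac1{\sqrt\lambda}\Big)+\lambda^{h+1}\Big(\rho+\frac1{|X|}\Big)\Big\}.
\]
Iterating the recursion yields
\[
\frac{f^\top Z_t}{u}-f_t^\top\phi_{x_0}=\sum_{h=0}^{t-1}\frac{f_{t-1-h}^\top\eta_h}{\lambda^{h+1}}.
\]
Now use $\|f_{t-1-h}\|\le C_0^{h+1}\|f_t\|$ and sum the two geometric series. \QEDA

\medskip
In the rest of this subsection, the hypotheses of Theorem~\ref{thm:main} are in force. Then $s\to\infty$, $m\to\infty$ and $m\le1+\log s$. By Hoeffding's inequality for sampling without replacement, w.h.p.\ the proportion of each community $k$ in each of $W_1,W_2,W_3,H_0,\dots,H_m$ is within $n^{-1/3}$ of $n_k/n$. We condition on such a split. The $m$ snowballs use disjoint sets of entries, so they are independent.

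For both kinds of snowball, $|X||Y|\rho^2\asymp\Delta/m^2\gg\sqrt\Delta$. When $u>1$, \eqref{par} gives $\min(u,\Delta^{1/4})\le\lambda\le\sqrt\Delta$, so $\alpha\le1$ for large $n$.

Apply Assumption~\ref{a2} to the vector $e_a-e_{a'}$. For each $a\ne a'$ we obtain an index $k$ such that
\begin{equation}\label{sep}
\delta_l:=B_{l,0,ak}-B_{l,0,a'k}\quad\text{satisfies}\quad|\delta_l|\le1,\qquad\sum_{l=1}^L\delta_l^2\ge cL .
\end{equation}
We fix one such $k$, and hence one vector $\delta\in\mathbb R^L$, for each pair $a\neq a'$.

\begin{definition}
The groups are \emph{informative} if $vd\ge s$, $J\le s^{1/10}$, $\max_j|S_j|\le vs^{1/10}$, and for every pair $a\ne a'$,
\[
\max_{j\in[J]}\Big|\sum_{l\in S_j}\delta_l\Big|\ge vs^{-1/10}.
\]
\end{definition}

\begin{lemma}\label{lem:group}
With high probability the groups are informative, and the grouping step selects $o(bn/\rho)$ entries.
\end{lemma}
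\emph{Proof.} We treat separately the subsequences of $n$ along which the two kinds of snowball are used.

\emph{Snowballs of layers.} In this case $\log L=o(\log\Delta\cdot\log b)$, either by condition (ii) or by the rule in Algorithm~\ref{asc}. Also $1/d\le\min(\sqrt L,n)$ for large $n$. Considering $b\le n$ and $b>n$ in turn, we get
\begin{equation}\label{depth}
t\le1+\frac{4\log s+2\log\min(\sqrt L,n)}{\log\Delta}=o(\log s).
\end{equation}

Index the coordinates of $\mathbb R^\kappa$ by unordered pairs of communities, repetitions allowed. Let $\phi_l$ list the entries of $B_{l,0}$, and let $\phi_{\{i,j\}}=e_{\{g_i,g_j\}}$. Then $\Sigma_Y$ is diagonal, with entries in $[c,1]$. Fix $a\ne a'$ and put $f=e_{\{a,k\}}-e_{\{a',k\}}$. Then $f^\top\phi_l=\delta_l$ and $f^\top\Sigma_Xf\ge c$. It follows that $\|f_1\|=\|\Sigma_Y\Sigma_Xf\|\ge c$.

Let $\Sigma=\Sigma_Y^{1/2}\Sigma_X\Sigma_Y^{1/2}$ and $\bar f=\Sigma_Y^{-1/2}f$. Then $f_j=\Sigma_Y^{1/2}\Sigma^j\bar f$, so $\|f_j\|\asymp\|\Sigma^j\bar f\|$ uniformly in $j$. Since $\Sigma$ is symmetric, the Cauchy--Schwarz inequality shows that $\|\Sigma^{j+1}\bar f\|/\|\Sigma^j\bar f\|$ is non-decreasing in $j$. Hence, for a constant $C_0\ge1$,
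\[
\|f_j\|\le C_0\|f_{j+1}\|\ \text{ for all }j\ge0,\qquad\text{and so}\qquad\|f_t\|\ge C_0^{-t}.
\]
For the uniform root,
\[
\ME(f_t^\top\phi_{x_0})^2=f_t^\top\Sigma_Xf_t\ge c\|\Sigma_Xf_t\|^2\ge c\|f_{t+1}\|^2\ge c\|f_t\|^2 .
\]
As $(f_t^\top\phi_{x_0})^2\le\kappa\|f_t\|^2$, we have $|f_t^\top\phi_{x_0}|\ge c\|f_t\|$ with probability at least $c$.

If $t\ge1$, then $u=s^2/d>s$, so $\lambda\to\infty$. Also $\mu\asymp n^2\rho/m^2\to\infty$. By \eqref{depth} and $\min(n,Ld)\ge s^4$,
\[
C_0^tu\Big(\rho+\frac1L\Big)=s^{2+o(1)}\Big(\frac1n+\frac1{Ld}\Big)\to0 .
\]
So the error in Lemma~\ref{lem:snow}(ii) is $o(\|f_t\|)$. If $t=0$, there is no error. In both cases each snowball satisfies, with probability at least $c$,
\[
\Big|\sum_{l\in V_t}\delta_l\Big|=|f^\top Z_t|\ge c\,C_0^{-t}v\ge vs^{-1/10}.
\]
Since $m\to\infty$, w.h.p.\ this happens in at least one snowball for every pair $a\ne a'$. By Markov's inequality, all $m$ outputs have size at most $m^2v$ with probability at least $1-1/m$. Also $vd\ge s$ and $J=m$, so the groups are informative. For $t\ge1$, the expected number of selected entries is at most $Cmvn^2=Cms^2n/\rho=o(bn/\rho)$. For $t=0$ none is selected.

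\emph{Snowballs of nodes.} The rule in Algorithm~\ref{asc} gives $\Delta<L$ and $\Delta=n^{o(1)}$. Thus $\rho<1/n$, and
\[
\sqrt n\le u=n^{1/2+\gamma/4}(L/\Delta)^{1/4}\le n^{2/3},\qquad t=o(\log n).
\]
In particular $\lambda\to\infty$, and $C^t=n^{o(1)}$ for every constant $C$. Also $\mu\asymp Ld/m\to\infty$.

Take $\phi_i=e_{g_i}$ and $\phi_{(l,j)}=B_{l,0}e_{g_j}$. Then $\Sigma_X$ is the diagonal matrix of community proportions in $H_r$, and $\Sigma_Y\succeq cL^{-1}\sum_lB_{l,0}^2\succeq cI$. The matrix $T_r$ of the $r$th snowball therefore satisfies $\|T_r\|\le C$, $\|T_r^{-1}\|\le C$ and $\|T_r-T_1\|\le Cn^{-1/3}$. A telescoping sum gives $\|T_1^{-t}T_r^t-I\|\le n^{-1/3+o(1)}$.

Let $z_r\in\mathbb R^K$ count the members of $U_r$ in each community. Apply Lemma~\ref{lem:snow}(ii) with $f=(T_r^\top)^{-t}e_k$ for each $k\in[K]$. Its error term vanishes because $C^tu(\rho+m/n)\to0$. Uniformly in $r$ and in the root $x_0$, we obtain
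\[
\ME\|u^{-1}T_1^{-t}z_r-e_{g_{x_0}}\|\to0 .
\]
So for each $k$ and $r$, the event $\|u^{-1}T_1^{-t}z_r-e_k\|\le1/(2K)$ has probability at least $c$. With high probability it occurs, for every $k$, for some $r\le m/2$ and for some $r>m/2$.

A matrix whose columns are within $1/(2K)$ of $e_1,\dots,e_K$ has an inverse of norm at most $2$. Consequently each $e_k$ is a linear combination of $\{z_r/u:r\le m/2\}$, and also of $\{z_r/u:r>m/2\}$, with coefficients bounded by $2\|T_1^{-t}\|\le n^{o(1)}$. Moreover $\max_r|U_r|\le m^2u$ w.h.p. We condition on snowballs with these properties.

The entries between $U_r$ and $U_{r'}$ have not been used. So the $l$th coordinate of $N_{rr'}/(\rho u^2)$ has mean $(z_r/u)^\top B_{l,0}(z_{r'}/u)$ and variance at most $m^4/(\rho u^2)=m^4n^{-\gamma/2}$. By bilinearity, some linear combination of the $N_{rr'}$ has mean $\delta$ and coordinate variances at most $n^{-\gamma/2+o(1)}$. Thus w.h.p.\ $\delta$ is within distance $o(\sqrt L)$ of their span. The span has dimension at most $m^2$, so by \eqref{sep} some basis vector $w$ has $|w^\top\delta|\ge c\sqrt L/m$.

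The layers outside the level sets \eqref{level} of $w$ have $|w_l|\ge m^2/\sqrt L$. Since $\|w\|=1$, they contribute at most $\sqrt L/m^2$ to $w^\top\delta$. Rounding the other $w_l$ down to multiples of $1/(m^2\sqrt L)$ changes $w^\top\delta$ by at most $\sqrt L/m^2$. There are at most $3m^4$ levels, each of absolute value at most $m^2/\sqrt L$. Hence some level set $S$ has
\[
\Big|\sum_{l\in S}\delta_l\Big|\ge cL/m^7\ge Ls^{-1/10}.
\]
As $J\le3m^6$, $v=L$ and $Ld\ge s$, the groups are informative.

Finally, $uL\rho=n^{\gamma/4-1/2}L^{3/4}\Delta^{1/4}\le n^{-\gamma/2+o(1)}$. By Lemma~\ref{lem:snow}(i), the snowballs select at most $2mu(Ln+1/\rho)=o(n/\rho)$ entries in expectation. The counts $N_{rr'}$ use at most $Lm^6u^2=Lm^6n^{\gamma/2}/\rho=o(n/\rho)$ entries. \QEDA

\begin{theorem}\label{thm:init}
With high probability, $\tilde g$ mislabels at most $Cn/\sqrt s$ nodes of $W_1$ up to a permutation, and the projection step selects $o(bn/\rho)$ entries.
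\end{theorem}
\emph{Proof.} Condition on informative groups. They are independent of the entries inside $W_1$. The expected number of selected entries is at most $\beta n^2\sum_j|S_j|\le s^{6/5}n/\rho=o(bn/\rho)$.

Each $G_j$ has independent edges, with block probabilities
\[
\Gamma_{j,ak}=1-\prod_{l\in S_j}(1-\beta B_{l,ak})=\beta\sum_{l\in S_j}B_{l,ak}+O\Big(\frac{s^{11/5}}{n^2}\Big),\qquad\Gamma_{j,ak}\le\frac{s^{11/10}}n .
\]
Let $\Lambda_j=(\Gamma_{j,g_ig_{i'}})_{i,i'\in W_1}$ and $\Lambda=[\Lambda_1,\dots,\Lambda_J]$. Row $i$ of $\Lambda$ depends only on $g_i$. For $a\ne a'$, there are $j$ and $k$ with $|\Gamma_{j,ak}-\Gamma_{j,a'k}|\ge s^{9/10}/(2n)$, because the groups are informative and $s\le n^{1/4}$. So rows from different communities have squared distance at least $cs^{9/5}/n$.

By the Chernoff bound, a degree in $G_j$ exceeds $s^{6/5}$ with probability at most $e^{-cs}$. By Markov's inequality, w.h.p.\ every $G_j$ has at most $n/s^{11/10}$ such nodes. Lemma~\ref{lem:llv} and a union bound then give $\|M_j-\Lambda_j\|\le Cs^{3/5}$ for all $j$; the diagonal of $\Lambda_j$ contributes at most $1$. Therefore
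\[
\|M-\Lambda\|^2\le\sum_{j=1}^J\|M_j-\Lambda_j\|^2\le Cs^{13/10}.
\]
In Lemma~\ref{lem:hmt}, $\Omega_1$ and $\Omega_2$ are standard Gaussian, so $\|\Omega_2\|\|\Omega_1^{-1}\|\le n$ w.h.p. Since $q\ge\log n$ and $\Lambda$ has rank at most $K$, the matrix $\hat M=MQQ^\top$ satisfies $\|\hat M-M\|\le2\sigma_{K+1}(M)\le2\|M-\Lambda\|$. The rank of $\hat M-\Lambda$ is at most $2K$, so $\|\hat M-\Lambda\|_{\rm F}^2\le Cs^{13/10}$.

We finish with the $k$-means argument of \citet{lei2015}. The rows of $\hat M$ are isometric to those of $MQ$. Let $\bar\Lambda$ be obtained by replacing each row of $\hat M$ by its cluster center. As $\Lambda$ has $K$ distinct rows, $\|\bar\Lambda-\hat M\|_{\rm F}^2\le2\|\Lambda-\hat M\|_{\rm F}^2$, and so $\|\bar\Lambda-\Lambda\|_{\rm F}^2\le Cs^{13/10}$. Call $i$ good if the $i$th rows of $\bar\Lambda$ and $\Lambda$ differ by less than half the minimum distance between distinct rows of $\Lambda$. At most $Cs^{13/10}n/s^{9/5}=Cn/\sqrt s$ nodes are not good. Every community contains a good node, and good nodes of different communities have different centers. There are only $K$ centers, so all good nodes are labeled correctly up to one permutation. \QEDA

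\subsection{Proofs of main theorems}\label{app:main}
\subsubsection*{Proof of Theorem~\ref{thm:main}}
By Lemma~\ref{lem:group} and Theorem~\ref{thm:init}, the first two steps select $o(pLn^2)$ entries w.h.p. The refinement selects a binomial number of entries with mean $\frac12pL\binom n2\to\infty$. So the budget holds w.h.p. From now on, we name the labels so that the permutation in Theorem~\ref{thm:init} is the identity.

The choice of $L'$ gives
\[
p'L'n\rho=b/2,\qquad p'n^2\rho\gtrsim\min(n^2\rho,b\sqrt n)\to\infty .
\]
Either $L'=L$ or $L'\ge\sqrt n$. By \eqref{sep} and Hoeffding's inequality, w.h.p.\ $\sum_{l\in\mathcal R}\delta_l^2\ge cL'$ for all $a\ne a'$. We condition on such an $\mathcal R$. Define vectors in $\mathbb R^{\mathcal R\times[K]}$ by $\theta_a=(B_{l,ak})_{l,k}$ and $\hat\theta_a=(\hat B_{l,ak})_{l,k}$. Then $\|\theta_a-\theta_{a'}\|^2\ge cL'\rho^2$.

We first show that, w.h.p.,
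\begin{equation}\label{l1}
\max_a\|\hat\theta_a-\theta_a\|_1=o(L'\rho).
\end{equation}
If the true labels are used in \eqref{Bhat}, each coordinate before truncation has expected absolute error $O(\rho/\sqrt{p'n^2\rho}+\rho/n)=o(\rho)$. Passing to $\tilde g$ changes the denominators by a factor $1+o(1)$. To bound the change in the numerators, let $D_i=\sum_{l\in\mathcal R}\sum_{j\in W_1}A'_{l,ij}$, so that $\ME D_i^2\le b^2$ for large $n$. If $\mathcal B$ is the set of mislabeled nodes, the total change over $l\in\mathcal R$ is w.h.p.\ at most
\[
2\sum_{i\in\mathcal B}D_i\le2\Big(|\mathcal B|\sum_{i\in W_1}D_i^2\Big)^{1/2}=o(nb).
\]
This bound needs no independence between $\tilde g$ and $A'$. Dividing by $cp'n^2$ gives $o(L'\rho)$. Truncation at $\rho$ can only reduce the error, so \eqref{l1} holds. Since all coordinates lie in $[0,\rho]$, it follows that $\|\hat\theta_a-\hat\theta_{a'}\|^2\ge cL'\rho^2$.

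The labels $\tilde g$ and the vectors $\hat\theta_a$ depend only on entries inside $H$ and inside $W_1$. The three labelings use the entries in $W_1\times W_2$, $W_2\times W_3$ and $W_3\times(W_1\cup H)$. These sets are disjoint, so each labeling uses variables $A'_{l,ij}$ that are independent of its reference labels and of the $\hat\theta_a$.

Consider one labeling. Condition on \eqref{l1} and on reference labels with $o(n)$ errors. Then $|R_k|\ge cn$ for all $k$. Let $i$ be a node to be labeled, with $g_i=a$. Every coordinate of $\ME\bar A_i-\theta_a$ is $o(\rho)$. If \eqref{rule} chooses $a'\ne a$, then
\[
\xi:=\frac{p'n}{\rho}\big\langle\bar A_i-\hat\theta_a,\ \hat\theta_{a'}-\hat\theta_a\big\rangle
\ge\frac{p'n}{2\rho}\|\hat\theta_{a'}-\hat\theta_a\|^2\ge cb .
\]
On the other hand, $|\ME\xi|\le p'n\|\ME\bar A_i-\hat\theta_a\|_1=o(b)$. Up to an additive constant, $\xi$ is a linear combination of the independent indicators $A'_{l,ij}$ with coefficients bounded by $C$. Its variance is at most $Cp'L'n\rho\le Cb$. By Bernstein's inequality, node $i$ is mislabeled with probability at most $Ke^{-cb}$.

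By Markov's inequality, w.h.p.\ this labeling makes at most $ne^{-cb/2}=o(n)$ errors. Its output can therefore serve as the reference for the next labeling. After three labelings, $\mathcal L\le3e^{-cb/2}$ w.h.p., which gives the stated bound with a smaller $c$. If $b\ge C\log n$, the bound is below $1/n$, and so $\mathcal L=0$. \QEDA

\subsubsection*{Proof of Theorem~\ref{thm:low}}
(i) Condition on $\tau$ and on the internal randomness of the procedure. Let $\mathcal T$ be the list of selected entries and their values, and let $\varepsilon^{(i)}$ be $\varepsilon$ with its $i$th sign reversed. Put
\[
\ell_i=\log\frac{\MP(\mathcal T\mid\varepsilon)}{\MP(\mathcal T\mid\varepsilon^{(i)})}.
\]
The Kullback--Leibler divergence between ${\rm Bernoulli}(\rho/4)$ and ${\rm Bernoulli}(3\rho/4)$ is at most $C\rho$ in either direction. By the chain rule, $\ME\ell_i$ is at most $C\rho$ times the expected number of selected entries at node $i$. Hence $\sum_i\ME\ell_i\le C\rho\,pLn^2=Cnb$. The negative part of $\ell_i$ has mean at most $\ME e^{-\ell_i}=1$, so $\sum_i\ME\max(\ell_i,0)\le n(Cb+1)$. Let $z=8(Cb+1)$, and let $F$ be the event that $\ell_i\le z$ for at least $n/2$ nodes. Markov's inequality gives $\MP(F)\ge3/4$.

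Let $k=\lfloor ne^{-z}/64\rfloor$, which is at least $1$ when $b\le c\log n$ and $n$ is large. Take an outcome $(\varepsilon,\mathcal T)$ in $F\cap\{n\mathcal L\le k\}$. At least $n/4$ nodes $i$ are correctly labeled and have $\ell_i\le z$. For each of them, the outcome $(\varepsilon^{(i)},\mathcal T)$ is at least $e^{-z}$ times as likely as $(\varepsilon,\mathcal T)$. A given outcome arises in this way at most $2(k+1)$ times. Indeed, $\mathcal T$ determines the estimate, and $i$ must be one of at most $k+1$ errors under one of the two permutations. Summing over outcomes gives
\[
\MP(F,\ n\mathcal L\le k)\le\frac{8(k+1)e^z}{n}\le\frac14 .
\]
Thus $\MP(\mathcal L\ge e^{-z}/64)\ge1/2$.

(ii) Standardize the entries under the null model. Their products over subsets of $\mathcal M$ form an orthonormal basis of the functions of these entries. Given the signs, a standardized entry has mean $\zeta\tau_l\varepsilon_i\varepsilon_j$ under \eqref{two}, where
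\[
\zeta^2=\frac{(\rho/4)^2}{(\rho/2)(1-\rho/2)}\le\rho .
\]
For $\mathcal A\subseteq\mathcal M$, let $\chi_{\mathcal A}=\prod_{(l,i,j)\in\mathcal A}\tau_l\varepsilon_i\varepsilon_j$. Also let $\Xi=\sum_{(l,i,j)\in\mathcal M}\tau_l\varepsilon_i\varepsilon_j$. Every monomial in the signs has mean $0$ or $1$. Expanding $\psi$ in the basis and applying the Cauchy--Schwarz inequality, we get
\[
(\ME\psi)^2\le\sum_{k=1}^D\rho^k\sum_{|\mathcal A|=k}(\ME\chi_{\mathcal A})^2\le\sum_{k=2}^D\frac{\rho^k\,\ME\Xi^k}{k!}.
\]
The polynomial $\Xi$ has degree three and $\ME\Xi^2=|\mathcal M|$. By Lemma~\ref{lem:hyp}, $\ME\Xi^k\le k^{3k/2}|\mathcal M|^{k/2}$. Since $k!\ge(k/e)^k$ and $\rho^2|\mathcal M|\le p\Delta$, the $k$th term is at most $(e^2kp\Delta)^{k/2}$. \QEDA

\subsection{Auxiliary lemmas}\label{app:aux}

\begin{lemma}[Theorem 2.1 in \citealp{le2017}]\label{lem:llv}
Let $A$ be the adjacency matrix of a graph on $N$ nodes with independent edges of probabilities $p_{ij}$, and let $d_0=N\max_{i,j}p_{ij}$. With probability at least $1-1/N$, the following holds. Take any set of at most $10N/d_0$ nodes and reduce the weights of the edges at these nodes arbitrarily. If the new graph has adjacency matrix $\check A$ and maximum degree $d_1$, then $\|\check A-\ME A\|\le C(\sqrt{d_0}+\sqrt{d_1})$.
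\end{lemma}

\begin{lemma}[Theorems 9.1 and 9.2 in \citealp{halko2011}]\label{lem:hmt}
Let $M$ have $N$ rows, and let $\Omega\in\mathbb R^{N\times K}$. Let $\Omega_1$ and $\Omega_2$ be the coordinates of $\Omega$ along the first $K$ and the remaining left singular vectors of $M$. Suppose $\Omega_1$ is invertible, and let $Q$ be an orthonormal basis of the range of $(M^\top M)^qM^\top\Omega$. Then
\[
\|M-MQQ^\top\|\le\big(1+\|\Omega_2\|^2\|\Omega_1^{-1}\|^2\big)^{1/(4q+2)}\sigma_{K+1}(M),
\]
where $\sigma_{K+1}(M)$ is the $(K+1)$th largest singular value of $M$.
\end{lemma}

\begin{lemma}[Theorem 9.21 in \citealp{odonnell2014}]\label{lem:hyp}
If $\Xi$ is a polynomial of degree at most $r$ in independent uniform signs, then $(\ME|\Xi|^k)^{1/k}\le(k-1)^{r/2}(\ME\Xi^2)^{1/2}$ for all $k\ge2$.
\end{lemma}

\end{document}
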